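# NECESSARY AND SUFFICIENT CONDITIONS FOR EFFICIENT ESTIMATION FROM A SLOWLY CONVERGENT ROBBINS–MONRO PROCESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Robbins–Monro process $X_{n+1}=X_n-a_nY_n$ seeks a root $\theta$ of a regression function on $\mathbb R^d$. Ruppert obtained efficient estimators of $\theta$ from this process when $a_n=Dn^{-\alpha}$, $1/2<\alpha<1$. We determine how much any estimator can learn when the gains are larger. We assume that the root is stable and nondegenerate, that $X_n\to\theta$, and that the moments of the response are smooth near $\theta$. The lower bounds also require a smooth moment generating function.

Suppose that $a_n$ decreases to 0 and $na_n\to\infty$. Then a locally uniformly $\sqrt n$–consistent estimator exists if and only if $\sum a_n^s<\infty$ for some $s$. An efficient estimator exists if and only if $\sum_{i\le n}a_i^2$ is slowly varying. Throughout the $\sqrt n$ range we find the best possible efficiency. It depends only on the gains and on $d$, and the root of a least–squares polynomial attains it.

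For $a_n=Dn^{-\alpha}$ this efficiency is less than one when $\alpha<1/2$, and is of order $\alpha^{d/2}$ as $\alpha\to0$. As $d\to\infty$ it tends to $\prod_{1\le j\le 1/(2\alpha)}\{j\alpha/(1-j\alpha)\}^2$. A signed average of the iterates attains this product in every dimension.

For smoothly varying gains that need not be monotone and have $\sum a_n^s<\infty$ for some $s$, the condition for efficiency is $(\sum_{i\le n}a_i)^2=o(n\sum_{i\le n}a_i^2)$. As a result, for any $\alpha<1/2$, efficiency can be restored by *raising* the gains on a set of density zero.

## 1. INTRODUCTION.

In the problem of Robbins and Monro (1951), an experiment run at level $x$ produces a response with distribution $F_x$ and mean $M(x)$. To locate a solution $\theta$ of $M(\theta)=0$, one observes $Y_n$ at level $X_n$ and moves to

$$X_{n+1}=X_n-a_nY_n .$$

Let $A=\dot M(\theta)$, and let $\Sigma$ be the covariance of $F_\theta$. When the shape of $F_x$ is unknown, the smallest asymptotic covariance that any sequential design allows is $V=A^{-1}\Sigma A^{-T}$; see Duchi and Ruan (2021).

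Frees and Ruppert (1990) and Ruppert (1988) treated the process as a design, from which $\theta$ is estimated afterwards. For $d=1$ and $a_n=Dn^{-\alpha}$, $1/2<\alpha<1$, Ruppert showed that both the mean of the iterates and the root of the least–squares line attain $V$. Polyak and Juditsky (1992) established the efficiency of averaging in $\mathbb R^d$. One of Ruppert's reasons for taking $\alpha<1$ was to learn about $M$ near $\theta$, since his slope estimator has error of order $n^{(\alpha-1)/2}$. That reason favors making $\alpha$ as small as possible, and his theory stops at $1/2$.

Later work has gone below $1/2$ by studying particular estimators. Polyak and Juditsky allow all $\alpha$ in $(0,1)$ when $M$ is linear. For nonlinear $M$, Lauand and Meyn (2024) prove convergence for all such $\alpha$ and bound the mean square error of the average by a multiple of $\max(a_n^2,1/n)$. The term $a_n^2$ reflects a bias. For constant gains, the bias can be reduced by Richardson–Romberg extrapolation; see Dieuleveut, Durmus and Bach (2020), Sheshukova et al. (2024), Keslin and Wu (2026), and Li et al. (2026). That method combines several runs, and keeps the covariance $V$ by driving them with the same noise. This cannot be done when each experimental unit responds at only one level. These results leave open whether the obstacle at $\alpha=1/2$ belongs to the estimators or to the data.

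Here it is shown that both play a part. Put $S_j=\sum_{i\le n}a_i^j$. The $j$th derivatives of $M$ at $\theta$ can be estimated with error $S_j^{-1/2}$ if $S_j\to\infty$, and cannot be estimated consistently otherwise. Those that cannot be estimated are harmless. Those that can be estimated are nuisance parameters, and we compute exactly what they cost. The cost vanishes precisely when $S_1^2=o(nS_2)$. This is a condition on the dispersion of the gains and not on their size. It is implied by the classical condition $\sum a_n^2<\infty$, but is much weaker.

Several of our tools are borrowed. The law of large numbers for the design extends results for sums of squares in Lai and Robbins (1979) and Ruppert (1988, Lemma 5.6). Expanding a bias by repeatedly solving a Poisson equation goes back to Talay and Tubaro (1990). For decreasing steps see Lamberton and Pagès (2002), and Pagès and Panloup (2018), who also extrapolate. The least–squares argument is in the tradition of Lai and Wei (1982). That fitting higher powers inflates the variance of an intercept is familiar in local polynomial regression (Ruppert and Wand, 1994). Ni and Huo (2026) obtain minimax rates for covariance estimation by linear regression along the trajectory when $\alpha>1/2$. To our knowledge, the criteria and the information bound for decreasing gains given below are new.

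Section 2 lists the assumptions and defines the estimators. Section 3 states the theorems, and section 4 gives numerical values and examples. The proofs are in section 5, and section 6 comments on the scope of the results.

## 2. NOTATION, DEFINITIONS, AND ASSUMPTIONS.

The integer part of $x$ is $[x]$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $x_n\asymp y_n$ if $c\le x_n/y_n\le C$. For a multi–index $\nu$, $u^\nu$ is the corresponding monomial and $|\nu|$ is its degree. Equation (1) of item 2.1 is cited elsewhere as (2.1.1), and so on.

**ASSUMPTION 2.1:** The gains are positive and nonrandom, $a_n\to0$, and at least one of the following holds:

(1) $\quad a_n$ is nonincreasing and $na_n\to\infty$;

(2) $\quad a_{n+1}^{-1}-a_n^{-1}\to0$.

**ASSUMPTION 2.2:** The model $P=\{F_x:x\in\mathbb R^d\}$ is a Markov kernel on $\mathbb R^d$. The point $X_1$ is fixed, $Y_n$ has conditional distribution $F_{X_n}$ given the past, and $X_{n+1}=X_n-a_nY_n$. Every moment of $F_x$ is finite, is bounded on compact sets of $x$, and is infinitely differentiable on a fixed neighborhood of $\theta$. The mean $M(x)$ and covariance $\Sigma(x)$ satisfy the following: $M(\theta)=0$, the eigenvalues of $A=\dot M(\theta)$ have positive real parts, and $\Sigma=\Sigma(\theta)$ is positive definite.

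**ASSUMPTION 2.3:** Under $P$, $X_n\to\theta$ almost surely.

**ASSUMPTION 2.4:** The function $\psi(x,\eta)=\log\int e^{\eta^Ty}F_x(dy)$ is finite and infinitely differentiable near $(\theta,0)$.

**DEFINITIONS 2.5:** For models $P_n=\{F_{n,x}\}$, write $P_n\to P$ if three conditions hold:

- $F_{n,x}\to F_x$ in total variation for each $x$.
- Each moment is bounded on compact sets of $x$, uniformly in $n$.
- On a fixed neighborhood of $\theta$, each moment converges uniformly, together with each of its derivatives.

For large $n$ the mean $M_n$ of $P_n$ then has a unique root $\theta_n$ near $\theta$. The constant sequence $P_n=P$ is allowed.

An estimator $T_n$ is a function of $\{(X_i,Y_i):i\le n\}$. It is *$\sqrt n$–consistent* if $\sqrt n(T_n-\theta_n)$ is bounded in probability under every sequence $P_n\to P$. It is *efficient* if $\sqrt n(T_n-\theta_n)\xrightarrow{\mathscr D}N(0,V)$ under every such sequence.

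**DEFINITIONS 2.6:** Let $S_j=S_j(n)=\sum_{i\le n}a_i^j$, so that $S_0=n$. Let

$$\kappa=\sup\Big\{j\in\mathbb N:\sum_{i=1}^\infty a_i^j=\infty\Big\}.$$

Then $1\le\kappa\le\infty$. Let $U$ be chi–squared with $d$ degrees of freedom, and define

$$e_{n,j}=\min\Big\{\frac1n\sum_{i=1}^nE\,p(a_iU)^2:\ p\text{ a polynomial of degree}\le j,\ p(0)=1\Big\}.\tag{1}$$

If $\kappa<\infty$, put $m=[\kappa/2]$ and $e_n=e_{n,m}$.

**DEFINITIONS 2.7:** Suppose that $\kappa<\infty$, and fix an integer $k\ge\kappa$. Let $\hat M_n$ be the polynomial map $\sum_{|\nu|\le k}\beta_\nu x^\nu$ that minimizes

$$\sum_{i=1}^n\Big|Y_i-\sum_\nu\beta_\nu X_i^\nu\Big|^2+\sum_\nu|\beta_\nu|^2 .$$

Let $\hat\theta_n$ be a root of $\hat M_n$ nearest to $X_n$, with $\hat\theta_n=X_n$ if there is no root.

Let $p_n^*$ minimize $\sum_{i\le n}p(a_i)^2$ among polynomials of degree at most $m$ with $p(0)=1$. Define

$$e_n^*=\frac1n\sum_{i=1}^np_n^*(a_i)^2,\qquad \tilde\theta_n=\frac1{ne_n^*}\sum_{i=1}^np_n^*(a_i)X_i .$$

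**REMARKS 2.8:** Condition (2.1.2) is the usual regularity condition in the theory of averaging, and it implies $na_n\to\infty$. Condition (2.1.1) permits abrupt drops in the gain. Like Ruppert, we take convergence as an assumption. Sufficient conditions for all power gains are given by Lauand and Meyn (2024, Corollary 2.3). Assumption 2.4 holds for additive normal errors and for binary responses, provided $M$ is smooth.

The estimator $\tilde\theta_n$ is the intercept when $X_i$ is regressed on $1,a_i,\dots,a_i^m$. In other words, it extrapolates the trajectory to zero gain. It needs only $m+1$ running vector sums, and for $m=0$ it is the arithmetic mean. The quantity (2.6.1) is a Christoffel function evaluated at the origin.

## 3. MAIN RESULTS.

**THEOREM 3.1:** Assume 2.1, 2.2, 2.3, and $\kappa<\infty$. Then $c\le e_n\le1$, and under every sequence $P_n\to P$,

$$(ne_n)^{1/2}(\hat\theta_n-\theta_n)\xrightarrow{\mathscr D}N(0,V).\tag{1}$$

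Moreover, for $1\le|\nu|\le\kappa$,

$$\partial^\nu\hat M_n(\hat\theta_n)-\partial^\nu M_n(\theta_n)=O_P\big(S_{|\nu|}^{-1/2}\big).\tag{2}$$

**THEOREM 3.2:** Assume 2.1–2.4. Here $\kappa=\infty$ is allowed.

(a) Let $0\le 2j\le\kappa$. There are sequences $P_{n,h}\to P$, $h\in\mathbb R^d$, with roots $\theta_{n,h}$ and the following property. For every estimator $T_n$, and every $\ell\ge0$ whose sublevel sets are closed, convex and symmetric,

$$\sup_{I}\ \liminf_{n}\ \max_{h\in I}\ E_{n,h}\,\ell\big((ne_{n,j})^{1/2}(T_n-\theta_{n,h})\big)\ \ge\ E\,\ell\big(N(0,V)\big).\tag{1}$$

The supremum is over finite sets $I\subset\mathbb R^d$. The inequality also holds along any subsequence of $n$.

(b) If $1\le|\nu|\le\kappa$, then no estimator of $\partial^\nu M_n(\theta_n)$ has error $o_P(S_{|\nu|}^{-1/2})$ under every $P_n\to P$. If $|\nu|>\kappa$, then there is a smooth model $P'$, with root $\theta$, such that no estimator of $\partial^\nu M(\theta)$ is consistent under both $P$ and $P'$.

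Together, these theorems show that $e_n$ is exactly the best efficiency obtainable from the trajectory.

**COROLLARY 3.3:** Assume 2.1–2.4. If an efficient estimator exists, then

$$\Big(\sum_{i=1}^na_i\Big)^2=o\Big(n\sum_{i=1}^na_i^2\Big).\tag{1}$$

Conversely, if (1) holds and $\kappa<\infty$, then $\hat\theta_n$ is efficient.

**THEOREM 3.4:** Assume 2.1–2.4, with gains satisfying (2.1.1).

(a) A $\sqrt n$–consistent estimator exists if and only if $\sum a_n^s<\infty$ for some $s$.

(b) An efficient estimator exists if and only if $S_2$ is slowly varying, that is,

$$\sum_{i=1}^{2n}a_i^2\Big/\sum_{i=1}^na_i^2\to1 .\tag{1}$$

In that case $\kappa\le2$, and the root of the least–squares quadratic is efficient.

**THEOREM 3.5:** Assume 2.1, 2.2, 2.3, and $\kappa<\infty$, with gains satisfying both (2.1.1) and (2.1.2). Suppose that for large $n$ the eigenvalues of

$$K_n=\big(S_{j+l}/(S_{2j}S_{2l})^{1/2}\big)_{0\le j,l\le m}\tag{1}$$

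are bounded away from 0. Then under every sequence $P_n\to P$,

$$(ne_n^*)^{1/2}(\tilde\theta_n-\theta_n)\xrightarrow{\mathscr D}N(0,V).\tag{2}$$

Also, for large $n$,

$$0\le e_n-e_n^*\le C/d,\tag{3}$$

where $C$ depends only on the gains. If (3.4.1) holds, then the condition on $K_n$ is automatic and $\tilde\theta_n$ is efficient.

**COROLLARY 3.6:** Let $a_n=Dn^{-\alpha}$ with $D>0$ and $0<\alpha<1$. Then $\kappa=[1/\alpha]$, and the conditions of Theorem 3.5 on the gains hold. Furthermore $e_n\to e(\alpha,d)$ and $e_n^*\to e^*(\alpha)$, where

$$e(\alpha,d)=\min\Big\{\int_0^1E\,p(t^{-\alpha}U)^2\,dt:\ \deg p<\frac1{2\alpha},\ p(0)=1\Big\},\tag{1}$$

$$e^*(\alpha)=\prod_{1\le j\le1/(2\alpha)}\Big(\frac{j\alpha}{1-j\alpha}\Big)^2=\lim_{d\to\infty}e(\alpha,d).\tag{2}$$

We have $e(\alpha,d)=1$ if and only if $\alpha\ge1/2$, and

$$e(\alpha,d)=1-\frac d{d+2}\,\frac{1-2\alpha}{(1-\alpha)^2}\qquad\text{for }\tfrac14\le\alpha\le\tfrac12 .\tag{3}$$

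As $\alpha\to0$ with $d$ fixed, $e(\alpha,d)\asymp\alpha^{d/2}$, whereas $\alpha\log e^*(\alpha)\to-\log4$.

**DISCUSSION 3.7:** The efficiency $e_n$ involves neither $M$ nor the error distribution. It can therefore be computed before the experiment begins.

The degree $k$ in Theorem 3.1 need only be an upper bound on $\kappa$. Fitting too many powers costs nothing asymptotically, because the early observations hold the extra coefficients in check. The proof of that theorem uses only $k+1$ derivatives of $M$ and a Lipschitz condition on $\Sigma(x)$. For $d=k=1$ and $\alpha>1/2$ it recovers Ruppert's limit law for the root of the fitted line.

The alternatives in Theorem 3.2 are exponential tilts of $F_x$. Tilting preserves binary responses, and it preserves normal errors with a fixed covariance. In these two cases the bounds apply even if the form of $F_x$ is known.

Averaging and least squares are equivalent for $\alpha>1/2$, but their extensions separate below $1/2$. In a fixed dimension, the efficiency of least squares decays polynomially in $\alpha$, while that of the signed average decays exponentially in $1/\alpha$. On the other hand, by (3.5.3), no estimator improves appreciably on the signed average when $d$ is large.

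## 4. NUMERICAL VALUES AND EXAMPLES.

Table 1 gives limiting efficiencies computed from (3.6.1) and (3.6.2). No simulation is involved.

**Table 1:** Best possible efficiency for $a_n=Dn^{-\alpha}$. The last column is also the efficiency of $\tilde\theta_n$ for every $d$.

| $\alpha$ | $d=1$ | $d=2$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|
| $\ge1/2$ | 1 | 1 | 1 | 1 |
| $2/5$ | .815 | .722 | .537 | .444 |
| $1/3$ | .750 | .625 | .375 | .250 |
| $1/4$ | .704 | .556 | .259 | .111 |
| $1/5$ | .609 | .431 | .134 | .028 |
| $1/6$ | .573 | .385 | .092 | .010 |

The gains $n^{-1/2}(\log n)^r$, suitably started, satisfy (3.4.1) for every $r$. They permit efficient estimation, although $\sum a_n^2=\infty$ when $r\ge-1/2$. The gains $(\log n)^{-2}$ do not even permit $\sqrt n$–consistent estimation.

**Estimating the slope as well.** Suppose that the gains satisfy (2.1.1) and permit efficient estimation of $\theta$. Then $S_1\le(nS_2)^{1/2}=O(n^{1/2+\epsilon})$ for every $\epsilon>0$. By Theorem 3.2(b), the slope cannot be estimated at any rate $n^{-1/4-\epsilon}$.

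Nonmonotone gains remove this conflict. Fix $0<\alpha<1/2$, put $\gamma=\alpha/4$ and $\delta=3\alpha/8$, and let

$$a_n=n^{-\alpha}(1+n^\gamma t_n),\qquad t_n=\sum_{r\ge0}\big(1-2^{-r(1-\delta)}|n-2^r|\big)_+ .$$

These gains exceed $n^{-\alpha}$ at only $O(n^{1-\delta})$ of the first $n$ steps. Since

$$|a_{n+1}^{-1}-a_n^{-1}|=O(n^{\alpha+\gamma+\delta-1})=o(1),$$

they satisfy (2.1.2). Also $\kappa<\infty$, $S_1\asymp n^{1-\alpha}$, and $S_2\ge cn^{1-2\alpha+2\gamma-\delta}$. Hence $S_1^2/(nS_2)=O(n^{-\alpha/8})$.

Under 2.2 and 2.3, therefore, $\hat\theta_n$ is fully efficient, and the same fit estimates $\dot M(\theta)$ with error $O_P(n^{(\alpha-1)/2})$. The exponent can be made as close to $-1/2$ as desired.

## 5. PROOFS AND TECHNICAL COMPLEMENTS.

**5.1 Conventions.** Assumptions 2.1–2.3 are in force. We work under $P$ or, when $\kappa<\infty$, under a sequence $P_n\to P$. In the latter case $M$, $\theta$, $A$, $\Sigma$ refer to $P_n$. They converge to their values under $P$, and all constants below are uniform in large $n$.

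Let $u_i=X_i-\theta$ and $\epsilon_i=Y_i-M(X_i)$. Let $E_i$ denote expectation given $Y_1,\dots,Y_{i-1}$. Let $Z\sim N(0,\Gamma)$, where $\Gamma$ is the positive definite solution of $A\Gamma+\Gamma A^T=\Sigma$. Sums run over $i\le n$ unless stated otherwise.

We often use the following fact:

$$\sum x_iy_i=o\Big(\big(\textstyle\sum x_i^2\big)^{1/2}\Big)\quad\text{if }\ \sum_1^\infty y_i^2<\infty=\sum_1^\infty x_i^2 .\tag{1}$$

To prove it, discard finitely many terms and apply the Cauchy–Schwarz inequality to the rest.

**LEMMA 5.2:** There is a sequence $b_n\to0$ such that $b_n\ge a_n$, $b_{n+1}\ge b_n(1-o(a_n))$, and

$$\sum b_i^j\le C_jS_j\qquad\text{for all real }j\ge1/2 .\tag{1}$$

For integers $l\ge0$ and $r\ge1$ with $w=2l+r\le2\kappa$, it satisfies

$$a_n^{l-1}b_{n+1}^{r/2}+\sum_{i=2}^n|a_i^{l-1}-a_{i-1}^{l-1}|\,b_i^{r/2}=o(S_{w/2}).\tag{2}$$

Under (2.1.2) one may take $b_n=a_n$.

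**PROOF:** Note that $S_{w/2}\to\infty$. Also $\sqrt n=o(S_{1/2})$, because $na_n\to\infty$.

Under (2.1.2) take $b_n=a_n$. Then $a_{i+1}/a_i=1+o(a_i)$, so the $i$th summand in (2) is $o(a_i^{w/2})$. The first term of (2) is $O(a_n^{w/2-1})$. This is bounded if $w\ge2$, and is $o(\sqrt n)$ if $w=1$.

Under (2.1.1) take $b_n=\max_{i\le n}a_i(i/n)^3$. This sequence is nonincreasing and tends to 0, and $b_{n+1}\ge b_n(1-3/n)$. Moreover

$$b_i^j\le\sum_{t:\,2^t\le i}a_{2^t}^j\,(2^{t+1}/i)^{3j}.$$

Summing over $i\le n$ gives at most $C\sum_{2^t\le n}2^ta_{2^t}^j\le CS_j$, which is (1).

If $l\ge1$, the left side of (2) is bounded, by monotonicity. Suppose that $l=0$. The increments of $1/a_i$ over $2^t<i\le2^{t+1}$ add up to at most $1/a_{2^{t+1}}=o(2^t)$. So this block contributes $o(2^tb_{2^t}^{r/2})$. The first term of (2) is $o(nb_n^{r/2})$. Since $b_i$ is nonincreasing, the total is $o(\sum b_i^{r/2})$, and (2) follows from (1). □

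**LEMMA 5.3:** For each $\eta>0$ there are $R<\infty$ and decreasing events $\Omega_i$, determined by $Y_1,\dots,Y_{i-1}$, with the following properties for all large $n$. The event $\bigcap_i\Omega_i$ has probability at least $1-\eta$, $|u_i|\le R$ on $\Omega_i$, and

$$E\{1_{\Omega_i}|u_i|^q\}\le C_q\,b_i^{q/2}\qquad\text{for all }q>0.\tag{1}$$

**PROOF:** Let $Q$ solve $QA+A^TQ=I$. Choose $\delta$ so that $u^TQM(\theta+u)\ge|u|^2/4$ for $|u|\le\delta$. For an integer $q\ge1$ put $W_i=(u_i^TQu_i)^q$. On $\{|u_i|\le\delta\}$, Taylor's formula and then Young's inequality give

$$E_iW_{i+1}\le(1-2ca_i)W_i+Ca_i^2\big(|u_i|^{2q-2}+a_i^{2q-2}\big)\le(1-ca_i)W_i+Ca_i^{q+1}.\tag{2}$$

Let $\Omega_i$ be the event that $|u_l|\le R$ for $l\le\min(i,N)$ and $|u_l|\le\delta$ for $N\le l\le i$, where $R\ge\delta$. Under $P$, Assumption 2.3 supplies $N$ and $R$ for which the probability statement holds.

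Under $P_n$, take $q\ge\kappa$. By (2), the process $W_i+C\sum_{l\ge i}a_l^{q+1}$, $i\ge N$, stopped when $|u_i|$ first exceeds $\delta$, is a nonnegative supermartingale. The conditional probability that $|u_i|$ ever exceeds $\delta$ after time $N$ is thus at most $C(W_N+\sum_{l\ge N}a_l^{q+1})$, with $C$ independent of $N$. For fixed $N$, the law of the first $N$ observations converges in total variation to their law under $P$. So we may again choose $N$, and then $R$, by Assumption 2.3.

Finally, $y_i=E(1_{\Omega_i}W_i)$ satisfies $y_{i+1}\le(1-ca_i)y_i+Ca_ib_i^q$ for $i\ge N$. For large $i$ we have $b_{i+1}^q\ge(1-ca_i/2)b_i^q$. Induction gives $y_i\le Cb_i^q$, and Jensen's inequality gives (1) for all exponents. □

We record two consequences. Multiply the $i$th term of a sum by $1_{\Omega_i}$ and take first or second moments. For nonrandom $c_{ni}$ this gives

$$\sum|c_{ni}|\,|u_i|^q=O_P\Big(\sum|c_{ni}|\,b_i^{q/2}\Big),\qquad\sum c_{ni}\xi_i=O_P\Big(\big(\textstyle\sum c_{ni}^2b_i^q\big)^{1/2}\Big).\tag{3}$$

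The second bound holds whenever $\xi_i$ is adapted, $E_i\xi_i=0$, and $E_i|\xi_i|^2\le C(|u_i|^2+b_i)^q$ for $u_i$ in compact sets. From now on, pointwise bounds in $u$ are understood to hold on compact sets.

**LEMMA 5.4:** Let $f$ be a homogeneous polynomial of degree $r\ge1$. Put $\tilde f(u)=\int_0^\infty f(e^{-tA}u)\,dt$ and $f_2=\frac12\operatorname{tr}(\Sigma\nabla^2\tilde f)$. Then

$$f(u_i)=-a_i^{-1}\{\tilde f(u_{i+1})-\tilde f(u_i)\}+a_if_2(u_i)+R_i+\xi_i .\tag{1}$$

Here $E_i\xi_i=0$ and $E_i\xi_i^2\le C(|u_i|^2+a_i)^{r-1}$. The term $R_i$ is a finite sum of terms $a_i^l\rho(u_i)$, where $\rho$ is locally bounded, smooth near 0, and vanishes at 0 to order at least $r+1-2l$.

Consequently, if $l\ge0$ is an integer and $w=2l+r\le2\kappa$, then

$$S_{w/2}^{-1}\sum a_i^lf(u_i)-Ef(Z)\to0\quad\text{in probability.}\tag{2}$$

**PROOF:** The polynomial $\tilde f$ is homogeneous of degree $r$, and $\nabla\tilde f(u)^TAu=f(u)$. We have the exact expansion

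$$a_i^{-1}\{\tilde f(u_{i+1})-\tilde f(u_i)\}=\sum_{t=1}^r\frac{(-1)^ta_i^{t-1}}{t!}\nabla^t\tilde f(u_i)[Y_i,\dots,Y_i].$$

Let $\xi_i$ be this quantity minus its conditional mean. The terms of the conditional mean are as follows.

- For $t=1$ we get $-f(u_i)$ plus a function vanishing to order $r+1$.
- For $t=2$ we get $a_if_2(u_i)$ plus $a_i$ times a function vanishing to order $r-1$.
- For $t\ge3$ we get $a_i^{t-1}$ times a function vanishing to order $r-t\ge r+1-2(t-1)$.

This proves (1).

Multiply (1) by $a_i^l$ and sum. After summation by parts, (5.2.2) and Lemma 5.3 show that the first term contributes $o_P(S_{w/2})$. The $R_i$ contribute $O_P(\sum b_i^{(w+1)/2})=o_P(S_{w/2})$. The $\xi_i$ contribute $O_P((\sum b_i^{w-1})^{1/2})$. This is $O_P(S_{w/2}^{1/2})$ if $w\ge2$ and $O_P(\sqrt n)$ if $w=1$, so in both cases it is $o_P(S_{w/2})$. Therefore

$$\sum a_i^lf(u_i)=\sum a_i^{l+1}f_2(u_i)+o_P(S_{w/2}).$$

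Now $f_2$ is homogeneous of degree $r-2$, and is 0 if $r=1$. Gaussian integration by parts gives

$$Ef(Z)=E\operatorname{tr}\{A\Gamma\nabla^2\tilde f(Z)\}=Ef_2(Z).$$

Since (2) is trivial for constants, it follows by induction on $r$. □

**LEMMA 5.5:** Fix an integer $K$ with $0\le K\le\kappa$. Let $\phi(u)$ be the vector with entries $u^\nu/S_{|\nu|}^{1/2}$, $|\nu|\le K$, and let

$$H_n=\sum E\,\phi(a_i^{1/2}Z)\phi(a_i^{1/2}Z)^T .$$

Then the eigenvalues of $H_n$ lie in an interval $[c,C]$, and

$$\sum\phi(u_i)\phi(u_i)^T=H_n+o_P(1),\qquad(H_n^{-1})_{00}=1/e_{n,[K/2]}.\tag{1}$$

Put $q_n(u)=e_{n,[K/2]}^{1/2}\,(H_n^{-1}\phi(u))_0$. Then the coefficients of $q_n$ tend to 0, $q_n(0)=(ne_{n,[K/2]})^{-1/2}$, and

$$\sum q_n(u_i)^2\,\Sigma(X_i)=\Sigma+o_P(1),\qquad\sum q_n(u_i)\epsilon_i\xrightarrow{\mathscr D}N(0,\Sigma).\tag{2}$$

**PROOF:** The monomials $Z^\nu$ are linearly independent in $L^2$. Hence, for any vector $v$,

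$$v^TH_nv=\sum_iE\Big(\sum_\nu v_\nu\frac{a_i^{|\nu|/2}}{S_{|\nu|}^{1/2}}Z^\nu\Big)^2\asymp\sum_i\sum_\nu v_\nu^2\,\frac{a_i^{|\nu|}}{S_{|\nu|}}=|v|^2 .$$

The first part of (1) follows from (5.4.2) and the inequality $S_{(j+l)/2}\le(S_jS_l)^{1/2}$.

Next, $1/(H_n^{-1})_{00}$ is the minimum of $v^TH_nv$ subject to $v_0=1$. Equivalently, it is the minimum of $n^{-1}\sum Ef(a_i^{1/2}Z)^2$ over polynomials $f$ of degree at most $K$ with $f(0)=1$. A linear change of variables replaces $\Gamma$ by $I$. By convexity, averaging $f$ over the orthogonal group does not increase the objective. An invariant $f$ is a polynomial in $|z|^2$ of degree at most $[K/2]$. This proves the second part of (1).

We have $q_n=v_n^T\phi$ with $v_n^TH_nv_n=1$. So $v_n$ is bounded, the coefficients of $q_n$ tend to 0, and $\sum q_n(u_i)^2\to1$ in probability. Because $|\Sigma(X_i)-\Sigma|\le C|u_i|$, the first part of (2) follows from (5.3.3). Also

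$$\sum E_i|q_n(u_i)\epsilon_i|^4=O_P\Big(\sum_{j\le K}S_{2j}/S_j^2\Big)=o_P(1).$$

We now use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). It states that the row sums of a square–integrable martingale difference array are asymptotically normal if the sums of conditional variances converge in probability to a constant and the conditional Lindeberg condition holds. Multiplying the $i$th term by $1\{|u_i|\le n\}$ secures square integrability and changes nothing with probability tending to one. This proves (2). □

**5.6 Proof of Theorem 3.1:** The bounds on $e_n$ follow from Lemma 5.5. Extend $\phi$ to all $|\nu|\le k$. Call an index *low* if $|\nu|\le\kappa$ and *high* otherwise. For high indices $S_{|\nu|}$ is bounded. Write

$$M(\theta+u)=\sum_{|\nu|\le k}B_\nu u^\nu+\rho(u),\qquad|\rho(u)|\le C|u|^{k+1}.$$

Let $\hat B_\nu$ be the coefficients of $\hat M_n(\theta+u)$. Let $B$ and $\hat B$ be the matrices with these rows, and let $\Delta=\operatorname{diag}(S_{|\nu|}^{1/2})$. In these coordinates the penalty is $\operatorname{tr}(\hat B^T\Pi\hat B)$, where $cI\le\Pi\le CI$. The normal equations read

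$$G\,\Delta(\hat B-B)=\sum\phi(u_i)\epsilon_i^T+\sum\phi(u_i)\rho(u_i)^T-\Delta^{-1}\Pi B,\tag{1}$$

where $G=\Delta^{-1}\Pi\Delta^{-1}+\sum\phi(u_i)\phi(u_i)^T$.

By Lemma 5.5 with $K=\kappa$, the low block of $G$ is $H_n+o_P(1)$. The high block is at least $cI$, because of the penalty. For $\mu$ low and $\nu$ high, the entry $G_{\mu\nu}$ is

$$O_P\Big(S_{|\mu|}^{-1/2}\big(1+\textstyle\sum b_i^{|\mu|/2}b_i^{|\nu|/2}\big)\Big)=o_P(1),$$

by (5.1.1) and (5.2.1). Thus $G^{-1}$ is $O_P(1)$, and it differs by $o_P(1)$ from a block diagonal matrix with low block $H_n^{-1}$.

The first term on the right of (1) is $O_P(1)$, by (5.3.3). Since $\sum_1^\infty b_i^{k+1}<\infty$, the argument just given shows that the other two terms are $o_P(1)$ in the low rows and $O_P(1)$ in the high rows. Hence $\Delta(\hat B-B)=O_P(1)$, and

$$(ne_n)^{1/2}\hat M_n(\theta)=\sum q_n(u_i)\epsilon_i+o_P(1).\tag{2}$$

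In particular, all coefficients of $\hat M_n$ are $O_P(1)$, $\hat M_n(\theta)=O_P(n^{-1/2})$, and $\nabla\hat M_n(\theta)=A+o_P(1)$. So, given $\eta>0$, there is a fixed ball about $\theta$ on which $\|A^{-1}\nabla\hat M_n-I\|\le1/2$, with probability at least $1-\eta$ for large $n$. By the contraction principle, outside a further event of vanishing probability, $\hat M_n$ has exactly one root in this ball. That root equals

$$\theta-A^{-1}\hat M_n(\theta)+o_P(n^{-1/2}).$$

It is the root nearest to $X_n$, because $u_n=o_P(1)$. Now (3.1.1) follows from (2) and (5.5.2).

Finally, moving from $\theta$ to $\hat\theta_n$ changes each derivative of $\hat M_n$ by $O_P(n^{-1/2})$. Together with $\Delta(\hat B-B)=O_P(1)$, this gives (3.1.2). □

**5.7 Proof of Theorem 3.2:** Let $\omega$ be a smooth cutoff function that equals 1 near $\theta$ and is supported in a small ball. For a smooth, uniformly small $g:\mathbb R^d\to\mathbb R^d$ supported in that ball, define the model $P^g$ by

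$$F_x^g(dy)=\exp\{g(x)^Ty-\psi(x,g(x))\}\,F_x(dy).$$

Its mean is $M^g(x)=M(x)+\Sigma(x)g(x)+O(|g(x)|^2)$. If $g_n$ and each of its derivatives tend uniformly to 0, then $P^{g_n}\to P$ by Assumption 2.4. The design rule is the same under all models, so the log likelihood ratio of $P^g$ to $P$ is

$$\sum g(X_i)^T\epsilon_i-\tfrac12\sum g(X_i)^T\Sigma(X_i)g(X_i)+O\Big(\sum|g(X_i)|^3\Big).\tag{1}$$

(a) Take $q_n$ from Lemma 5.5 with $K=2j$. Let $P_{n,h}$ be the tilt with $g(x)=\omega(x)q_n(x-\theta)h$. Then $P_{n,h}\to P$.

Under $P$, only finitely many $X_i$ have $\omega(X_i)\ne1$, and the coefficients of $q_n$ tend to 0. So (5.5.2) shows that (1) equals

$$h^T\zeta_n-\tfrac12h^T\Sigma h+o_P(1),\qquad\text{where }\ \zeta_n=\sum q_n(u_i)\epsilon_i\xrightarrow{\mathscr D}N(0,\Sigma).\tag{2}$$

Since $g(\theta)=(ne_{n,j})^{-1/2}h$, the roots satisfy $(ne_{n,j})^{1/2}(\theta_{n,h}-\theta)\to-A^{-1}\Sigma h$.

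We apply the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that if log likelihood ratios have the form (2), and the normalized parameter increments converge to $Lh$, then the left side of (3.2.1) is at least $E\,\ell(N(0,L\Sigma^{-1}L^T))$. Here $L\Sigma^{-1}L^T=V$. The hypotheses persist along subsequences.

(b) Fix a small vector $v\ne0$. Let $g_n(x)=s_n\omega(x)(x-\theta)^\nu v$, where $s_n=S_{|\nu|}^{-1/2}$ if $|\nu|\le\kappa$, and $s_n=1$ otherwise. This tilt leaves the root at $\theta$, and it changes $\partial^\nu M(\theta)$ by $s_n\nu!\,\Sigma v$.

By (5.3.3), the expression (1) is $O_P(1)$ under $P$. So events whose $P^{g_n}$–probabilities tend to 0 also have $P$–probabilities tending to 0. An estimator with error $o_P(s_n)$ under both models would contradict this, as one sees from the event that it is nearer to the value of the derivative under $P$. □

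**5.8 Proof of Corollary 3.3:** If $\kappa=1$, then (3.3.1) holds by (5.1.1). Suppose that $\kappa\ge2$. Since $EU=d$ and $EU^2=d(d+2)$,

$$e_{n,1}=1-\frac d{d+2}\,\frac{S_1^2}{nS_2}.\tag{1}$$

If (3.3.1) fails, then $e_{n,1}\to e<1$ along a subsequence. For an efficient estimator and $\ell(z)=\min(|z|^2,1)$, the left side of (3.2.1) with $j=1$ along that subsequence would be $E\,\ell(N(0,eV))$. This is less than $E\,\ell(N(0,V))$, a contradiction.

Conversely, assume (3.3.1) and $\kappa<\infty$. Take $K=\kappa$ in Lemma 5.5. We have $(H_n)_{00}=1$. The entry $(H_n)_{0\nu}$ is 0 if $|\nu|$ is odd, and is $O(S_j/(nS_{2j})^{1/2})$ if $|\nu|=2j$.

The function $t\mapsto\log S_t$ is convex. Hence $2\log S_t-\log S_{2t}$ is nonincreasing in $t\ge0$, and $S_j^2/S_{2j}\le S_1^2/S_2$ for $j\ge1$. So the off–diagonal entries in row 0 of $H_n$ tend to 0. As $H_n^{-1}$ is bounded, $e_n\to1$, and Theorem 3.1 applies. □

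**LEMMA 5.9:** Let $\Lambda_j=\binom{j+d/2}{j}$, so that $\Lambda_j\asymp(j+1)^{d/2}$. Then $e_{n,j}\ge1/\Lambda_j$. Suppose in addition that $4j(1+\sqrt d)\eta\le1$ and that $1\le a_i/a_n\le(n/i)^\eta$ for all $i\le n$. Then $e_{n,j}\le2/\Lambda_j$.

**PROOF:** The orthonormal polynomials of the law of $U$ are Laguerre polynomials, and their squared values at 0 are $\binom{l+d/2-1}{l}$, $l\ge0$ (Szegő, 1939, section 5.1). These values add up to $\Lambda_j$ over $l\le j$. By the Cauchy–Schwarz inequality, the minimum of $Ep(U)^2$ subject to $\deg p\le j$ and $p(0)=1$ is $1/\Lambda_j$. Applying this to each term of (2.6.1) gives the lower bound.

Let $z$ be standard normal in $\mathbb R^d$, and let $f$ be a polynomial of degree at most $r$. Expansion in Hermite polynomials gives $E|\nabla f|^2\le rEf^2$. Applying this twice gives $E(\operatorname{tr}\nabla^2f)^2\le dr^2Ef^2$. By integration by parts,

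$$E\{f\,z^T\nabla f\}=E\{|\nabla f|^2+f\operatorname{tr}\nabla^2f\}\le(1+\sqrt d)\,rEf^2 .$$

Apply this to $f(\lambda\,\cdot)$ and integrate the resulting differential inequality in $\lambda$. For $\lambda\ge1$ we obtain

$$Ef(\lambda z)^2\le\lambda^{2(1+\sqrt d)r}Ef(z)^2 .$$

Now take $f(z)=p(|z|^2)$, where $p$ is the minimizer above, with $r=2j$ and $\lambda^2=a_i/a_n$. Then $Ep(a_iU/a_n)^2\le(n/i)^{1/2}/\Lambda_j$. Averaging over $i$ gives the upper bound. □

**5.10 Proof of Theorem 3.4:** (a) If $\kappa<\infty$, use Theorem 3.1. Suppose that $\kappa=\infty$. Then $n^\eta a_n$ is unbounded for every $\eta>0$, so it attains a new maximum infinitely often. Fix $j\ge1$ and take $\eta=1/\{4j(1+\sqrt d)\}$. At the times of these maxima, Lemma 5.9 gives $e_{n,j}\le2/\Lambda_j$.

Choose $t$ with $P(|N(0,V)|>t)=3/4$, and apply Theorem 3.2(a) with $\ell(z)=1\{|z|>t\}$. For any estimator $T_n$ and each $j$, we find an arbitrarily large $n_j$ and a tilt $g_j$ such that

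$$P^{g_j}\big\{n_j^{1/2}\,|T_{n_j}-\theta(P^{g_j})|>t(\Lambda_j/2)^{1/2}\big\}\ge1/2 .$$

Here $\theta(P^{g_j})$ is the root of the tilted model. By taking $n_j$ large, we can make $g_j$ and its first $j$ derivatives smaller than $1/j$, and make $n_j$ increasing. Put $P_{n_j}=P^{g_j}$, and $P_n=P$ for all other $n$. Then $P_n\to P$. Since $\Lambda_j\to\infty$, $T_n$ is not $\sqrt n$–consistent.

(b) If (3.3.1) holds, then

$$S_2(2n)-S_2(n)\le na_n^2\le S_1^2/n=o(S_2(n)),$$

which is (3.4.1). Conversely, (3.4.1) implies $S_2([\epsilon n])/S_2(n)\to1$ for each $\epsilon$ in $(0,1)$. Then (3.3.1) follows from

$$S_1\le(\epsilon nS_2)^{1/2}+n^{1/2}\{S_2(n)-S_2([\epsilon n])\}^{1/2}.$$

Condition (3.4.1) also gives $a_n^2\le S_2/n=O(n^{\epsilon-1})$ for every $\epsilon>0$. Hence $\sum a_n^3<\infty$ and $\kappa\le2$. Corollary 3.3, with $k=2$, completes the proof. □

**5.11 Proof of Theorem 3.5:** Take $b_i=a_i$, and write $p_n^*(a)=\sum_{j\le m}c_ja^j$. The normal equations give

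$$\sum p_n^*(a_i)a_i^j=0\quad(1\le j\le m),\qquad\sum p_n^*(a_i)=ne_n^* .\tag{1}$$

The condition on $K_n$ gives $n\ge ne_n^*\ge c\sum_jc_j^2S_{2j}$. Therefore

$$e_n^*\ge c,\qquad|c_j|\le C(n/S_{2j})^{1/2}.\tag{2}$$

Call a sequence $z_i$ *negligible* if $\sum a_i^jz_i=o_P(S_{2j}^{1/2})$ for $0\le j\le m$. All these $S_{2j}$ tend to infinity. By (2), a negligible sequence has $\sum p_n^*(a_i)z_i=o_P(\sqrt n)$. Give the monomial $a^lu^\nu$ the *weight* $2l+|\nu|$. Three kinds of sequences are negligible.

(i) Any sequence bounded by $C(|u_i|^2+a_i)^{(\kappa+1)/2}$. This follows from (5.3.3) and (5.1.1). It covers all monomials of weight greater than $\kappa$.

(ii) The sequence $a_i^l\xi_i$, with $\xi_i$ as in (5.4.1) and $2l+r\ge2$. Indeed, $\sum a_i^{j+l}\xi_i=O_P(S_{2j+1}^{1/2})$, and $S_{2j+1}=o(S_{2j})$.

(iii) The sequence $a_i^{l-1}\{\tilde f(u_{i+1})-\tilde f(u_i)\}$, for $l\ge0$ and $r\ge1$. To see this, multiply by $a_i^j$ and sum by parts. If $j+l\ge1$, then $a_i^{j+l-1}$ has bounded variation and the sum is $O_P(1)$. If $j=l=0$, use

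$$(a_i^{-1}-a_{i-1}^{-1})a_i^{1/2}\le2(a_i^{-1/2}-a_{i-1}^{-1/2}).$$

The sum is then $O_P(a_n^{-1/2})=o_P(\sqrt n)$.

We claim that every monomial $a_i^lu_i^\nu$ of weight at least 2 equals $\pi(a_i)$ plus a negligible sequence. Here $\pi$ is a nonrandom polynomial with bounded coefficients, degree at most $m$, and $\pi(0)=0$.

For weights above $\kappa$ this is (i). For the remaining weights it is immediate if $\nu=0$. If $\nu\ne0$, apply (5.4.1) to $f(u)=u^\nu$ and multiply by $a_i^l$. The first and last terms are negligible, by (iii) and (ii). The term $a_i^{l+1}f_2(u_i)$ has the same weight and a lower degree in $u$. By Taylor's formula, $a_i^lR_i$ is a combination of monomials of greater weight plus a term of type (i). The claim follows by downward induction on the weight and, for each weight, upward induction on the degree in $u$.

Now apply (5.4.1) to the coordinates of $u$. In this case $\tilde f(u)=A^{-1}u$, $f_2=0$, and $\xi_i=-A^{-1}\epsilon_i$. By (iii), (i) and the claim,

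$$u_i=-A^{-1}\epsilon_i+\pi(a_i)+\text{a negligible sequence},$$

for a vector $\pi$ of polynomials of the kind described. By (1), the weights $p_n^*(a_i)$ annihilate $\pi$. Thus

$$ne_n^*(\tilde\theta_n-\theta)=-A^{-1}\sum p_n^*(a_i)\epsilon_i+o_P(\sqrt n).$$

By (2) and (5.3.3), $\sum p_n^*(a_i)^2|u_i|=o_P(n)$ and $\sum p_n^*(a_i)^4=o(n^2)$. The martingale central limit theorem now gives (3.5.2).

Conditioning on $U$ in (2.6.1) shows that $e_n\ge e_n^*$. Using the polynomial $p_n^*(\cdot/d)$ in (2.6.1) gives

$$e_n-e_n^*\le\sum_{j,l\le m}|c_jc_l|\,\frac{S_{j+l}}n\,\big|E(U/d)^{j+l}-1\big|\le C/d ,$$

by (2). This is (3.5.3).

Finally, suppose that (3.4.1) holds. By 5.10, $m\le1$ and (3.3.1) holds. So $K_n$ tends to the identity matrix, and $e_n^*=1/(K_n^{-1})_{00}\to1$. □

**5.12 Proof of Corollary 3.6:** If $2j\alpha<1$ and $2l\alpha<1$, then

$$(K_n)_{jl}\to\frac{\{(1-2j\alpha)(1-2l\alpha)\}^{1/2}}{1-(j+l)\alpha}.$$

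This is the nonsingular Gram matrix of the normalized functions $t^{-j\alpha}$ in $L^2(0,1)$. If $2m\alpha=1$, then $S_{2m}\asymp\log n$, and the off–diagonal entries of row $m$ tend to 0. In either case $K_n$ has a nonsingular limit.

We have $e_n^*=1/(K_n^{-1})_{00}$. The same formula gives $e_n$ when $(K_n)_{jl}$ is multiplied by $EU^{j+l}$. Passing to the limit proves (3.6.1). It also identifies $e^*(\alpha)$ as the squared distance in $L^2(0,1)$ from 1 to the span of the $t^{-j\alpha}$ with $1\le j<1/(2\alpha)$.

For distinct $\lambda_j>-1/2$, the squared distance from 1 to the span of the $t^{\lambda_j}$ is $\prod\{\lambda_j/(1+\lambda_j)\}^2$ (Borwein and Erdélyi, 1995, section 4.2). A factor with $j\alpha=1/2$ equals 1. With (3.5.3), this proves (3.6.2).

Formula (3.6.3), and the strict inequality $e(\alpha,d)<1$ for $\alpha<1/2$, follow from (5.8.1). For the order $\alpha^{d/2}$, use Lemma 5.9 with $j=m$ for the lower bound, and with $\eta=\alpha$ and $j=[1/\{4\alpha(1+\sqrt d)\}]$ for the upper bound. Lastly,

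$$\alpha\log e^*(\alpha)\to2\int_0^{1/2}\log\frac x{1-x}\,dx=-\log4 .\qquad\square$$

## 6. DISCUSSION AND SUMMARY.

For smooth models and nonincreasing gains with $na_n\to\infty$, the question of how slowly the process may converge now has a complete answer. Root–$n$ estimation is possible exactly when some power of the gains is summable. Efficient estimation is possible exactly when the partial sums of their squares vary slowly. Between these two boundaries the best efficiency is $e_n$. The failure of the arithmetic mean at $\alpha=1/2$ can be repaired completely, whereas below $1/2$ part of the loss lies in the data.

The results also bear on Ruppert's aim of estimating the root and the slope together. With such monotone gains, an efficient root estimator limits the slope to a rate of essentially $n^{-1/4}$. Brief increases in the gain allow any rate short of $n^{-1/2}$.

There are several limits to what has been proved. The conclusions are asymptotic with $d$ fixed, and convergence can be slow; at $\alpha=1/2$, for example, $1-e_n\asymp1/\log n$. The smoothness required of $M$ grows with $\kappa$, as does the number of coefficients in $\hat M_n$. For nonmonotone gains with $\kappa=\infty$ we have shown only that (3.3.1) is necessary. Gains of order $1/n$ or smaller, gains that depend on the data, and serially correlated errors are not covered.
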